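\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}[mytheorem]{Lemma}
\newtheorem{mycorollary}[mytheorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Order}{\mathcal{O}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Mk}{\mathcal{M}}
\newcommand{\tn}[1]{\lVert #1\rVert_{\mathcal{I}_1}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\mean}[1]{\langle #1\rangle}

\begin{document}

\title{On the Exact Order of the Water--Filling Error for Periodic Doubly--Dispersive Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far water--filling on the Weyl symbol can be from the capacity of a time--continuous, periodically time--varying Gaussian channel. For bounded symbols which are integrable over a period and have delay--Doppler spread $\Delta\le1$, the error is $\Order(\Delta^2)$ at fixed power and $\Order(\Delta^2\log(2/\Delta))$ at fixed water level. The constants depend only on the water level and on the size of the symbol. One explicit family of channels attains both orders, so the water--filling formula is not exact. For a fixed smooth symbol with slowed time dependence we also compute the $\Delta^2$ term of the capacity. The results rest on a Szeg\"o formula for the positive part of a one--dimensional Weyl operator with smooth symbol. Its remainder is uniform in the level and needs no assumption on critical points.
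\end{abstract}

\section{Introduction}
For a time--invariant Gaussian channel, Holsinger and Gallager \cite{Holsinger,Gallager} obtained the capacity by water--filling on the eigenvalues of longer and longer time sections of the correlation operator. By the theorem of Kac, Murdock and Szeg\"o \cite{KMS}, the limit is water--filling along the frequency axis.

In a doubly--dispersive channel the correlation operator $L_\sigma$ has a symbol $\sigma(x,\omega)$ depending on time and frequency. For symbols periodic in time, Jung \cite{Jung11,Jung18} proposed that the capacity $I(S)$ at power $S$ equals
\begin{equation}
 I_0(S)=\mean{r(B\sigma)},\quad\text{where}\quad S=B\mean{p(B\sigma)}.
 \label{eq:wf}
\end{equation}
Here $\mean{\cdot}$ averages over time and integrates over frequency, $r(x)=\log x$ and $p(x)=1-1/x$ for $x\ge1$, and both functions vanish for $x<1$. Hammerich \cite{Hammerich} proved that such a formula is asymptotically correct under dilation of a Schwartz symbol, with relative error $o(1)$. Farrell and Strohmer \cite{FS} compared the eigenvalues of a channel restricted to an incomplete Weyl--Heisenberg system with samples of the symbol. The question of this paper is: \emph{among all periodic channels of a given spread, how large can the error of \eqref{eq:wf} be?}

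The difficulty, already stressed in \cite{Jung11}, is the corner of $r$ and $p$ at the water line. In semiclassical analysis, with the spread in the role of Planck's constant $h$, this is the problem of first Riesz means. A relative remainder $\Order(h^2)$ is known if the gradient of the symbol does not vanish on the level set \cite{HR}, \cite[Thm.~6.6]{Mikkelsen}. That hypothesis is unsuitable here. A fading channel has many peaks and saddles, and the water line passes through them as the power grows. Critical levels have been treated by rescaling methods, notably for Schr\"odinger operators \cite{Ivrii}, and for the counting function in \cite{Zielinski}. Siedentop and Weikard \cite{SW} obtained the relative remainder $h^2\log(1/h)$ for one--dimensional Schr\"odinger operators with potential $-\phi$, $\phi^{1/4}\in H^1$. Safarov \cite{Safarov} derived one--sided trace inequalities for convex functions from G\aa rding inequalities. We know of no earlier two--sided remainder of the optimal order which covers all smooth symbols and all levels.

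Our proof uses the idea of Fefferman and Phong \cite{FP} to subdivide the time--frequency plane until the rescaled symbol is nondegenerate. The second--order coefficient which appears is that of the Landau--Peierls susceptibility \cite{Peierls}. Its logarithmic divergence at saddle points is known in solid state physics \cite{Vignale}.

\subsection{Main Results}
Let $\sigma$ be the Weyl symbol, periodic in time, bounded and integrable over a period. Suppose that $L_\sigma$ has delays at most $\tau$ and Doppler shifts at most $\nu$, with $\Delta=\tau\nu\le1$. We show that
\begin{equation}
 |I(S)-I_0(S)|\le C\,\Delta^2B^2\nm{\sigma}_{L_\infty}\mean{|\sigma|}
 \label{eq:intro}
\end{equation}
with an absolute constant $C$. If the rates are compared at the same water level instead of the same power, the error is of order at most $\Delta^2\log(2/\Delta)$ (Theorem~\ref{thm:cap}). For a fixed smooth profile we find the coefficient of $\Delta^2$ in $I-I_0$ (Theorem~\ref{thm:second}). An example with finite delay attains both orders, the logarithmic one near a saddle point (Theorem~\ref{thm:sharp}). In particular, the identity $I=I_0$ fails for the Weyl symbol.

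The main tool is Theorem~\ref{thm:szego}. A special case is the trace norm formula
\[
 h\tn{a^w}=\nm{a}_{L_1}+\Order(h^2\log(2/h))
\]
for the semiclassical Weyl operator of every real Schwartz function $a$ on $\Reals^2$.

Section~\ref{sec:model} fixes the model and reduces the question to two norms of one function. Section~\ref{sec:trace} estimates these norms, and Section~\ref{sec:cap} returns to the capacity.

\section{System Model and Problem Statement}
\label{sec:model}
We write $e(x)=\exp(i2\pi x)$, $\mathcal I_1$ for the trace class, and $X_+$ for the positive part of a number or a self--adjoint operator. For functions on $\Reals^2$, $b''$ is the Hessian matrix and $\nm{b}_{N,p}=\sum_{|\gamma|\le N}\nm{\partial^\gamma b}_{L_p}$. Positive constants $c,C$ may change from line to line.

\subsection{System Model}
As in \cite{Jung11}, a signal passes through an operator $H$ and is disturbed by white Gaussian noise. The correlation operator $L_\sigma=H^*H\ne0$ has the kernel
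\begin{equation}
 k(x,y)=\int e((x-y)\omega)\,\sigma(\tfrac{x+y}{2},\omega)\,d\omega ,
\end{equation}
and its Weyl symbol $\sigma$ is real.\footnote{The Weyl symbol is suggested in \cite{Jung11} as the way to avoid assuming a real Kohn--Nirenberg symbol. That assumption, together with self--adjointness, gives $k(x,x+z)=k(x-z,x)$. Then $k(x,x+z)$ has period $z$ in $x$, so a periodic channel of this kind is time--invariant.} For $u$ with period $q$ in $x$ let $\mean{u}=q^{-1}\int_0^q\int_\Reals u\,d\omega\,dx$. A \emph{profile} is a smooth function $a(x,\omega)$, periodic in $x$, for which $\mean{a}_N:=\sum_{|\gamma|\le N}\mean{|\partial^\gamma a|}$ is finite for all $N$. Its derivatives are bounded and tend to zero as $|\omega|\to\infty$. We consider symbols
\begin{equation}
 \sigma(x,\omega)=a(\Delta x,\omega),\qquad 0<\Delta\le1 .
 \label{eq:profile}
\end{equation}

We say that the channel has \emph{spread} $\Delta=\tau\nu$ if $\sigma$ is periodic in $x$ and bounded, $\mean{|\sigma|}<\infty$, and the Fourier transform of $\sigma$ is supported in $[-\nu,\nu]\times[-\tau,\tau]$. A change of the time unit multiplies rates, powers and $\mean{\cdot}$ by the same factor, so we may take $\tau=1$. Then \eqref{eq:profile} holds, and $a$ is reproduced by convolution with a fixed Schwartz function. Hence
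\begin{equation}
 \nm{a}_{N,\infty}\le C_N\nm{\sigma}_{L_\infty},\qquad \mean{a}_N\le C_N\mean{|\sigma|},
 \label{eq:bernstein}
\end{equation}
whatever the period is.

Let $P$ be the restriction to $[0,\alpha]$. Put $F=r-p$, so that $F(\lambda/t)=\max_{s\ge0}[\log(1+s\lambda)-ts]$ for $\lambda\ge0$. By Lagrange duality, water--filling with energy $\alpha S$ on the eigenvalues of $PL_\sigma P$ gives the rate $\inf_{t>0}G_\alpha(t)$, where
\begin{equation}
 G_\alpha(t)=tS+\alpha^{-1}\tr F(PL_\sigma P/t).
\end{equation}
Following \cite{Jung11}, the capacity is $I(S)=\lim_{\alpha\to\infty}\inf_tG_\alpha(t)$. In the same way $I_0(S)$ is the minimum of the convex function $G_0(t)=tS+\mean{F(\sigma/t)}$. The only minimizer is $t=1/B$, with $B$ from \eqref{eq:wf}. This $B$ exists because $\mean{\sigma}>0$.

\subsection{Problem Statement}
Write $\Tr(f)=\lim_{\alpha\to\infty}\alpha^{-1}\tr f(PL_\sigma P)$ and, for $E>0$,
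\begin{equation}
 \eta(E)=\Tr((\cdot-E)_+)-\mean{(\sigma-E)_+}.
\end{equation}
This limit exists by Lemma~\ref{lem:sections} below. Suppose that $f$ vanishes on $(-\infty,\epsilon]$ for some $\epsilon>0$ and that $f''$ is a locally finite measure. Then $f(\lambda)=\int(\lambda-E)_+f''(dE)$, and bounded convergence gives
\begin{equation}
 \Tr(f)-\mean{f(\sigma)}=\int\eta(E)\,f''(dE).
 \label{eq:shift}
\end{equation}
For $f=r(B\,\cdot)$ we have $f''=B\delta_{1/B}-E^{-2}1_{E>1/B}$. For $f=F(\cdot/t)$ the point masses of $r$ and $p$ cancel, and $f''$ is the function
\begin{equation}
 \phi_t(E)=\frac{2t-E}{E^3}\,1_{E>t},\qquad |\phi_t(E)|\le E^{-2}.
 \label{eq:phit}
\end{equation}
So the rate at fixed water level calls for the supremum of $|\eta|$, while the capacity needs only its integral.

\section{Asymptotic Trace Formulas}
\label{sec:trace}
For $0<h\le1$ let $b^w$ be the operator with kernel $h^{-1}\int e((x-y)\omega/h)\,b(\frac{x+y}2,\omega)\,d\omega$. A dilation turns $L_\sigma$ into $a^w$ with $h=\Delta$. We first treat integrable symbols and put
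\begin{equation}
 \eta_{a,h}(E)=h\tr(a^w-E)_+-\iint(a-E)_+ .
\end{equation}
We abbreviate $D_h(a)=\eta_{a,h}(0)$ and $\Lambda=\log(2/h)$.

\begin{mytheorem}
\label{thm:szego}
There are absolute constants $N$ and $C$ with the following property. If $a\in C^\infty(\Reals^2)$ is real and all its derivatives are integrable, then
\begin{equation}
 |\eta_{a,h}(E)|\le Ch^2\Lambda\,\nm{a}_{N,1}
 \label{eq:sup}
\end{equation}
for all $E\ge0$ and $0<h\le1$, and
\begin{equation}
 \int_0^\infty\sup_{0<h\le1}\frac{|\eta_{a,h}(E)|}{h^2}\,dE\le C\nm{a}_{N,\infty}\nm{a}_{N,1}.
 \label{eq:int}
\end{equation}
\end{mytheorem}

The proof occupies Sections~\ref{sec:loc}--\ref{sec:avg}. We use the following standard facts \cite[Ch.~4]{Zworski}, \cite[Ch.~7, 9]{DS}. For some absolute $N$,
\begin{equation}
 \nm{b^w}_{\rm op}\le C\nm{b}_{N,\infty},\qquad h\tn{b^w}\le C\nm{b}_{N,1},
 \label{eq:norms}
\end{equation}
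and $h\tr b^w=\iint b$. With $\hbar=h/2\pi$, the product $a^wb^w$ has the symbol
\begin{equation}
\begin{split}
 a\#b={}&ab+\tfrac{\hbar}{2i}\{a,b\}\\
 &-\tfrac{\hbar^2}{8}(a_{xx}b_{\omega\omega}-2a_{x\omega}b_{x\omega}+a_{\omega\omega}b_{xx})+\dots,
\end{split}
\label{eq:moyal}
\end{equation}
where $\{a,b\}=a_\omega b_x-a_xb_\omega$. Suppose that the derivatives of $a$ and $b$ are bounded by multiples of polynomial weights $\rho_1$ and $\rho_2$. Then each derivative of the remainder after $k$ terms is $\Order(h^k\rho_1\rho_2)$, with a constant which is bilinear in finitely many of those bounds. In particular $u\#b\#u=u^2b+\Order(h^2)$, because the first--order terms cancel. Finally, affine maps of determinant one act on Weyl operators by unitary equivalence.

We have $\tr X_+=\sup\tr\Gamma X$, over $0\le\Gamma\le1$ of finite rank. So $\tr X_+$ is monotone, subadditive and $1$--Lipschitz in trace norm, and
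\begin{equation}
 |D_h(b)|\le C\nm{b}_{N,1}.
 \label{eq:trivial}
\end{equation}
The trace formula gives $D_h(-b)=D_h(b)$. For real $M$ and an affine map $T$ of determinant $d\ge h$ we therefore have
\begin{equation}
 D_h(Mb)=|M|\,d\,D_{h/d}(b\circ T).
 \label{eq:scale}
\end{equation}

\subsection{Localization}
\label{sec:loc}
Fix a real $\chi\in C_c^\infty((-1,1))$ with $\sum_{k\in\Ints}\chi(x-k)^2=1$. For $j\in\Ints^2$ put $\chi_j=\chi(x-j_1)\chi(\omega-j_2)$ and
\[
 m_j(a)=\max_{|\gamma|\le N}\ \sup_{z\in\Reals^2}\ (1+|z-j|)^{-3}|\partial^\gamma a(z)| .
\]
The Sobolev inequality on unit squares gives $\sum_jm_j(a)\le C\nm{a}_{N+2,1}$.

\begin{mylemma}
\label{lem:loc}
Let $N$, and then $c_0$, be sufficiently large. Let $a$ be as in Theorem~\ref{thm:szego}, $E\ge0$ and $J=\{j:E\le c_0m_j(a)\}$. Then
\[
 \Big|\eta_{a,h}(E)-\sum_{j\in J}D_h(\chi_j^2(a-E))\Big|\le Ch^2\nm{a}_{N+2,1}.
\]
\end{mylemma}
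For $E=0$ this says that $D_h$ is additive over the partition of unity, up to second order.
\begin{proof}
The operators $Y_j=\chi(x-j_1)^w\chi(\omega-j_2)^w$ satisfy $\sum Y_j^*Y_j=1$. Applying $u\#b\#u=u^2b+\Order(h^2)$ twice, we find that both $Y_jb^wY_j^*$ and $Y_j^*b^wY_j$ differ from $(\chi_j^2b)^w$ by at most $Ch^2m_j(b)$ in the norm $h\tn{\cdot}$.

Write $m_j=m_j(a)$. Let $a_j$ be $a$ times a translate of a fixed cutoff, equal to one on $\supp\chi_j$. For large $c_0$, both $\nm{a_j^w}_{\rm op}$ and $\sup|a_j|$ are at most $c_0m_j$. In particular $\iint(a-E)_+=\sum_J\iint\chi_j^2(a-E)_+$.

Test operators $\sum_JY_j^*\Gamma_jY_j$ show that
\[
 \tr(a^w-E)_+\ge\sum_{j\in J}\tr\big(Y_j(a^w-E)Y_j^*\big)_+ .
\]
Since $m_j(a-E)\le Cm_j$ for $j\in J$, the lower bound follows. For the upper bound write
\[
 a^w-E=\sum_j\big[(\chi_j^2a)^w-EY_j^*Y_j\big].
\]
Up to an error $Ch^2m_j$ in $h\tn{\cdot}$, the $j$th term equals $(\chi_j^2(a-E))^w$ if $j\in J$, and $Y_j^*(a_j^w-E)Y_j\le0$ otherwise. Monotonicity and subadditivity finish the proof.
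\end{proof}

\subsection{Normal Forms}
We now study $D_h(g^2a)$ for pairs $(g,a)$ of real smooth functions. A family of functions is \emph{bounded} if each derivative is bounded on each compact set, uniformly over the family. For a bounded family of pairs we require in addition that all $g$ are supported in one compact set. Constants may depend on the family, but not on its members.

A bounded family has \emph{order at most $m$} if $\max_{|\gamma|\le m}|\partial^\gamma a|\ge c$ on $\supp g$. It is a \emph{normal form of degree $m$} if
\begin{equation}
 a=u(x,\omega)\,\omega^m+\sum_{j\le m-2}v_j(x)\,\omega^j ,
 \label{eq:nf}
\end{equation}
where $u$ and $v_j$ run through bounded families, and $u\ge c$ and $|\partial_\omega^{m-1}a|\ge c|\omega|$ on $\supp g$.

\begin{mylemma}
\label{lem:nf}
Let a family have order at most $m$, where $m\ge1$. Up to $\Order(h^2)$, $D_h(g^2a)$ is a sum of boundedly many terms $D_h(\tilde g^2\tilde a)$. Each comes from a family of order at most $m-1$ or from a normal form of degree $m$.
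\end{mylemma}
\begin{proof}
By \eqref{eq:scale} and Lemma~\ref{lem:loc} with $E=0$, we may split along a grid of any fixed mesh $\epsilon$. (For $h>\epsilon^2$ use \eqref{eq:trivial}.) After a translation, $\supp g$ contains $0$ and has diameter $\Order(\epsilon)$. We choose a small $\delta$, and then $\epsilon\ll\delta$.

If $|\partial^\gamma a(0)|\ge\delta$ for some $|\gamma|<m$, the order is at most $m-1$. Otherwise, after a rotation and a change of sign, $\partial_\omega^ma\ge c$ on a fixed square about $0$ and $|\partial_\omega^{m-1}a(0)|\le C\delta$. The implicit function theorem gives $\varphi$ with $\partial_\omega^{m-1}a(x,\varphi(x))=0$ on a fixed interval about $0$, with graph inside the square. Cut $\varphi$ off outside a smaller interval, and put $\tilde b(x,\omega)=b(x,\omega+\varphi(x))$ for any $b$. Taylor's formula in $\omega$ shows that, near $\supp\tilde g$, $\tilde a$ agrees with a normal form of degree $m$.

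It remains to show that $D_h(\tilde b)=D_h(b)+\Order(h^2)$ for $b=g^2a$. With $s=(x+y)/2$ and $t=(x-y)/h$, the kernel of $b^w$ is $h^{-1}\int e(t\omega)b(s,\omega)\,d\omega$. Conjugation by $e(\Phi(x)/h)$, where $\Phi'=\varphi$, multiplies it by
\[
 e\big(-t\varphi(s)-h^2t^3\rho(s,ht)\big),
\]
where $\rho$ has bounded derivatives. The first term of the phase turns $b$ into $\tilde b$. The second changes the symbol by $\Order(h^2)$ in the Schwartz class. Now use \eqref{eq:norms} and $\iint\tilde b_+=\iint b_+$.
\end{proof}

\begin{mylemma}
\label{lem:base}
On a family of order at most $1$ we have $D_h(g^2a)=\Order(h^2)$.
\end{mylemma}
\begin{proof}
In order $0$, splitting along a fine grid reduces the claim to $g^2a=\pm f^2$, with $f=g\sqrt{|a|}$ in a bounded family. Up to $\Order(h^2)$ in $h\tn{\cdot}$, the operator $(f^2)^w$ equals $(f^w)^2\ge0$, and $h\tr(f^w)^2=\iint f^2$. This settles order $0$.

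By Lemma~\ref{lem:nf} only $b=f^2\omega$ with $f=g\sqrt u$ is left. For a Fourier multiplier $\psi(\omega)^w$ of polynomial growth and a Schwartz symbol $b$ one has $h\tr(\psi^wb^w)=\iint\psi b$. Taking $\psi=1_{\omega>0}$ gives $D_h(b)\ge0$. On the other hand, up to $\Order(h^2)$ the operator $b^w$ equals $f^w\omega^wf^w\le f^w(\omega_+)^wf^w$. The last operator is nonnegative, and $h$ times its trace is
\[
 \iint\omega_+\,(f\#f)=\iint b_++\Order(h^2).\qedhere
\]
\end{proof}

\subsection{A Subdivision Procedure}
Fix $\kappa\in\{1,\frac32,2\}$ and put $\ell_n=4^{-n}$. A rectangle $R=R_1\times R_2$ of \emph{generation} $n\ge0$ has side lengths $\ell_n,\ell_n^\kappa$ and centre $z_R=(x_R,\omega_R)\in\ell_n\Ints\times\ell_n^\kappa\Ints$. Its area is $|R|$, and $2R,4R$ are concentric dilates. Let $T_R(x,\omega)=z_R+(\ell_nx,\ell_n^\kappa\omega)$ and $\chi_R=\chi_0\circ T_R^{-1}$, which is supported in $2R$.

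A rectangle $R'$ of generation $n+1$ is a \emph{child} of $R$, and $R$ a \emph{parent} of $R'$, if $2R'$ meets $2R$. Then $4R'\subset4R$. The numbers of children and of parents are bounded.

Let $\Mk$ be a set of \emph{marked} rectangles which contains generation $0$ and all parents of its members. A \emph{stopping pair} $(R,R')$ consists of a marked $R$ and an unmarked child $R'$. In all sums and counts we keep only rectangles for which $2R$ meets $\supp g$.

\begin{mylemma}
\label{lem:sub}
Let $(g,a)$ run through a bounded family. Suppose that numbers $M_R>0$ are given such that the functions $a_R=M_R^{-1}a\circ T_R$, $R\in\Mk$, form a bounded family. Put $W_R=M_R/|R|$ and $g_{R,R'}=(g\chi_R\chi_{R'})\circ T_R$. Then
\begin{equation}
\begin{split}
 |D_h(g^2a)|\le{}& Ch^2\Big(1+\sum_{R\in\Mk,\ |R|\ge h}W_R\Big)\\
 &+\sum M_R|R|\,\big|D_{h/|R|}(g_{R,R'}^2a_R)\big| .
\end{split}
\label{eq:sub}
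\end{equation}
The last sum runs over the stopping pairs with $|R'|\ge h$.
\end{mylemma}
\begin{proof}
Put $d_R=D_h(g^2\chi_R^2a)$ and $d_{R,R'}=D_h(g^2\chi_R^2\chi_{R'}^2a)$. Let $\Sigma_n$ be the sum of $d_R$ over the marked rectangles of generation $n$. Lemma~\ref{lem:loc} gives $D_h(g^2a)=\Sigma_0+\Order(h^2)$.

Suppose that the rectangles of generation $n+1$ have area at least $h$. Rescale the grid of generation $n+1$, respectively $n$, to unit squares and apply Lemma~\ref{lem:loc} with $E=0$. For marked $R$ of generation $n$ and marked $R'$ of generation $n+1$ this yields
\begin{align*}
 d_R&=\textstyle\sum_{\text{children }R''}d_{R,R''}+\Order(h^2W_R),\\
 d_{R'}&=\textstyle\sum_{\text{parents }R''}d_{R'',R'}+\Order(h^2W_{R'}).
\end{align*}
Every parent of $R'$ is marked. So, up to these errors, $\Sigma_n-\Sigma_{n+1}$ is the sum of $d_{R,R''}$ over the stopping pairs of these two generations. By \eqref{eq:scale} these are the last terms in \eqref{eq:sub}. In the last generation with $|R|\ge h$ we have $|R|<64h$, and \eqref{eq:trivial} gives $|d_R|\le CM_R|R|\le Ch^2W_R$. Summing over $n$ proves the claim.
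\end{proof}

There are $\Order(\Lambda)$ generations in \eqref{eq:sub}. The pairs $(g_{R,R'},a_R)$ again form a bounded family. If a subfamily of them obeys the bound $\Order(h^2)$, each of its terms is at most $Ch^2W_R$. If it obeys the bound $\Order(h^2\Lambda)$, each term is at most $Ch^2\Lambda W_R$.

\subsection{Critical Levels}
\begin{mylemma}
\label{lem:log}
On every bounded family, $D_h(g^2a)=\Order(h^2\Lambda)$.
\end{mylemma}
\begin{proof}
\emph{Step 1: marking for normal forms.} Take a normal form \eqref{eq:nf}, either with $m=2$ and any $\kappa$, or with $m=3$ and $\kappa=1$. Let $Z_0=\Reals$. For $n\ge1$ let $Z_n$ be the set of $x$ at which
\[
 |v_j^{(i)}(x)|\le\ell_n^{\kappa(m-j)-i}\quad\text{for all } j\le m-2,\ i<\kappa(m-j).
\]
These sets decrease. Mark a rectangle of generation $n\ge1$ if $4R_1$ meets $Z_n$ and $4R_2$ meets $[-K\ell_n^\kappa,K\ell_n^\kappa]$, with $K$ to be chosen. Parents of marked rectangles are marked. Put $M_R=\ell_n^{\kappa m}$, so that $W_R=\ell_n^{\kappa(m-1)-1}$.

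After a bounded shift in $\omega$, which we suppress, $a_R$ has the form \eqref{eq:nf} with coefficients
\[
 \tilde v_j(x)=\ell_n^{-\kappa(m-j)}v_j(x_R+\ell_nx).
\]
Derivatives of $\tilde v_j$ of order $i\ge\kappa(m-j)$ are bounded. Those of lower order are bounded at a point of $[-2,2]$. So the $\tilde v_j$ form a bounded family, with bounds independent of $K$. The two lower bounds in the definition of a normal form are invariant under this scaling. Stopping pairs are of two kinds.
\begin{itemize}
\item[(A)] $R'$ violates the frequency condition. Then $|\omega|\ge K/16$ on $\supp g_{R,R'}$. For large $K$ the leading term of \eqref{eq:nf} dominates, and these pairs have order $0$.
\item[(B)] $4R_1'$ misses $Z_{n+1}$. Then at every point of $\supp g_{R,R'}$ we have $|\tilde v_j^{(i)}|\ge4^{-4}$ for some $j$ and some $i<\kappa(m-j)$.
\end{itemize}

We need two observations. First, suppose that at every point of the support of a normal form some $v_j^{(i)}$ with $i+j<m$ is bounded below in modulus. Then the order is at most $m-1$. Indeed, $\partial_x^i\partial_\omega^ja=j!\,v_j^{(i)}+\Order(|\omega|)$ serves for small $|\omega|$, and $\partial_\omega^{m-1}a$ serves otherwise.

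Second, the intervals $R_1'$ of kind (B) have bounded overlap. A point $x\in R_1'$ of generation $n+1$ satisfies
\begin{equation}
 \dist(x,Z_{n+1})\ge\tfrac32\ell_{n+1},\qquad\dist(x,Z_n)\le4\ell_n .
 \label{eq:overlap}
\end{equation}
Since the $Z_n$ decrease, this cannot hold for two values of $n$ which differ by two or more. Each interval belongs to boundedly many pairs, so $\sum_{\rm(B)}|R_1|\le C$.

\emph{Step 2: degree two.} Write $v=v_0$. We say that the family has \emph{type $k$} if $\max_{i\le k}|v^{(i)}|\ge c$ on $\supp g$. Type $1$ has order at most $1$, so Lemma~\ref{lem:base} applies to it. With $\kappa=k/2$ and $k=2,3,4$, the pairs of kind (B) have type $k-1$, and $W_R=\ell_n^{k/2-1}$.

Let the family have type $k\in\{2,3\}$ and take $\kappa=k/2$. Each generation then contains boundedly many marked rectangles. To see this, let $R$ be marked and $\ell_n$ small, and take $(x,\omega)\in2R\cap\supp g$. We have $|v^{(i)}(x)|\le C\ell_n$ for $i<k$, and therefore $|v^{(k)}(x)|\ge c$. By the mean value theorem for $v^{(k-1)}$, two such points $x$ are either within $C\ell_n$ of each other or a fixed distance apart. The count follows.

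For $k=2$ we have $W_R=1$, and all stopping pairs obey the bound $\Order(h^2)$. So each generation contributes $\Order(h^2)$ to \eqref{eq:sub}, and the claim holds for type $2$. For $k=3$ we have $\sum W_R\le C\sum\ell_n^{1/2}<\infty$, so the claim holds for type $3$.

For an arbitrary normal form of degree two take $\kappa=2$. Now $W_R=|R_1|$, and generation $n$ has $\Order(1/\ell_n)$ marked rectangles. The first sum in \eqref{eq:sub} and the pairs of kind (A) contribute $\Order(h^2)$ per generation. The pairs of kind (B) have type $3$ and contribute at most $Ch^2\Lambda\sum_{\rm(B)}|R_1|\le Ch^2\Lambda$. By Lemmas~\ref{lem:nf} and \ref{lem:base}, the claim holds in order at most $2$.

\emph{Step 3: degree three.} With $\kappa=1$ we have again $W_R=|R_1|$. By the first observation, the pairs of kind (B) have order at most $2$. The count just made applies unchanged, and Lemma~\ref{lem:nf} gives the claim in order at most $3$.

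\emph{Step 4: the general case.} Take $\kappa=1$, $Z_0=\Reals^2$, and for $n\ge1$
\[
 Z_n=\{z:|\partial^\gamma a(z)|\le\ell_n^{4-|\gamma|}\text{ for all }|\gamma|\le3\}.
\]
Mark $R$ if $4R$ meets $Z_n$, and put $M_R=\ell_n^4$. The $a_R$ are bounded by Taylor's formula, and $W_R=|R|$. So each generation contributes $\Order(h^2)$ to the first sum in \eqref{eq:sub}. The stopping pairs have order at most $3$. Their squares $R'$ have bounded overlap, by \eqref{eq:overlap} in the maximum norm of the plane. Hence they contribute $\Order(h^2\Lambda)$.
\end{proof}

\subsection{Averaging over the Level}
\label{sec:avg}
A small square is marked only for a short range of levels. This removes the logarithm on average.

\begin{mylemma}
\label{lem:avg}
Let $\Psi(E)=\sup_{0<h\le1}h^{-2}|D_h(g^2(a-E))|$. On every bounded family, $\int_0^1\Psi(E)\,dE\le C$.
\end{mylemma}
\begin{proof}
We apply Lemma~\ref{lem:sub} with $\kappa=1$ to $(g,a-E)$, $0\le E\le1$. Let $\mu_n(z)=|a''(z)|+\ell_n$, with the Euclidean norm of the Hessian. Since third derivatives are bounded, $\mu_n$ and $\mu_{n+1}$ are comparable to $\mu_n(z_R)$ on $4R$. Mark a square of generation $n\ge1$ if $4R$ contains a point with
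\[
 |a-E|\le\ell_n^2\mu_n\quad\text{and}\quad|\nabla a|\le\ell_n\mu_n .
\]
Parents of marked squares are marked. Put $M_R=\ell_n^2\mu_n(z_R)\ge\ell_n^3$. The rescaled symbols are bounded, and the stopping pairs have order at most $1$. Lemma~\ref{lem:base} gives
\[
 \Psi(E)\le C+C\sum_{R\text{ marked for }E}\mu_n(z_R).
\]

Let $n\ge1$. A square is marked only if $|E-a(z_R)|\le CM_R$ and $|\nabla a|\le C\ell_n$ on $R$. All squares lie in a fixed compact set $U$. So generation $n$ contributes to $\int_0^1\Psi$ at most
\[
 C\iint_{U\cap\{|\nabla a|\le C\ell_n\}}\big(|a''|^2+\ell_n^2\big).
\]
Let $f$ be $a_x$ or $a_\omega$, let $f_\delta$ be its truncation to $[-\delta,\delta]$, and let $\theta\ge0$ be a cutoff equal to one on $U$. Then
\[
 \iint_{|f|<\delta}\theta|\nabla f|^2=-\iint f_\delta\operatorname{div}(\theta\nabla f)\le C\delta .
\]
The contribution of generation $n$ is thus $\Order(\ell_n)$, which is summable.
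\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:szego}]
Take $g=\chi_0$. We claim that for some $N$ the bounds of Lemma~\ref{lem:log} (for $a-E$, $0\le E\le1$) and of Lemma~\ref{lem:avg} hold uniformly for all smooth $a$ with $\nm{a}_{C^N([-2,2]^2)}\le1$. Otherwise there would be functions $a_n$ with $C^n$--norm at most one whose best constants exceed $n$. After a cutoff they form a bounded family, which is a contradiction.

Increase $N$ and $c_0$ in Lemma~\ref{lem:loc} so that the claim applies to each $a(j+\cdot)/(c_0m_j)$. By homogeneity, the term of index $j\in J$ in that lemma is at most $Ch^2\Lambda m_j$. This proves \eqref{eq:sup}. Likewise, the supremum over $h$ of $h^{-2}$ times its modulus has integral at most $Cm_j^2$ over $0\le E\le c_0m_j$. Moreover $m_j\le\nm{a}_{N,\infty}$, and $\eta_{a,h}(E)=0$ for $E>C\nm{a}_{N,\infty}$ by \eqref{eq:norms}. This proves \eqref{eq:int}, after renaming $N$.
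\end{proof}

\subsection{Interval Sections}
We return to the symbols \eqref{eq:profile} and write $h=\Delta$.

\begin{mylemma}
\label{lem:sections}
For every real profile the limit defining $\eta$ exists. With absolute constants $N$ and $C$,
\begin{align}
 \sup_{E>0}|\eta(E)|&\le Ch^2\Lambda\,\mean{a}_N,\label{eq:psup}\\
 \int_0^\infty\sup_{0<h\le1}h^{-2}|\eta(E)|\,dE&\le C\nm{a}_{N,\infty}\mean{a}_N .\label{eq:pint}
\end{align}
\end{mylemma}
\begin{proof}
After dilation, $P$ is the restriction to $[0,\beta]$ with $\beta=h\alpha$. Put $b_k=\chi(x-k)^2a$ and $a_\beta=\sum_{0\le k\le\beta}b_k$. Fix $a$ and $h$. By \eqref{eq:norms} and \eqref{eq:moyal}, the trace norm of $(1+(x-k)^2)\,b_k^w$ is bounded uniformly in $k$. Hence, for any Borel set $U\subset\Reals$,
\[
 \tn{1_Ub_k^w}=\tn{b_k^w1_U}\le C(1+\dist(k,U))^{-2}.
\]
Use this with $U=[0,\beta]$ for $k\notin[0,\beta]$, and with the complement for the other $k$. It follows that $\tn{Pa^wP-a_\beta^w}$ stays bounded as $\beta\to\infty$.

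In particular $\tr(PL_\sigma P-E)_+=\Order(\alpha)$. By the variational formula, this trace is increasing in $\alpha$ and superadditive over multiples of the period. So the limit exists by Fekete's lemma, and
\begin{equation}
 \eta(E)=\lim_{\beta\to\infty}\beta^{-1}\eta_{a_\beta,h}(E).
 \label{eq:limit}
\end{equation}
We have $\nm{a_\beta}_{N,\infty}\le C\nm{a}_{N,\infty}$ and $\beta^{-1}\nm{a_\beta}_{N,1}\to\mean{a}_N$. Theorem~\ref{thm:szego} and Fatou's lemma give the two bounds.
\end{proof}

\subsection{Smooth Test Functions}
The next expansion is classical for decaying symbols (see \cite{DS}). We need its dependence on the test function, and we obtain it by carrying the Duhamel argument of \cite{Jung11} to second order.

\begin{mylemma}
\label{lem:smooth}
Fix a real profile $a$ and a compact interval in $(0,\infty)$. There are $n$ and $C$ such that, for all smooth $\phi$ supported in this interval,
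\[
 \Big|\int\phi\,\eta\,dE+\frac{h^2}{96\pi^2}\mean{\phi(a)\det a''}\Big|\le Ch^3\nm{\phi}_{C^n}.
\]
\end{mylemma}
\begin{proof}
Let $b=a_\beta$ with $\beta\ge1$, and put
\begin{align*}
 Q&=b_{xx}b_\omega^2-2b_{x\omega}b_xb_\omega+b_{\omega\omega}b_x^2,\\
 u_t&=e^{itb}\Big(1+\hbar^2\Big(\frac{t^2}8\det b''+\frac{it^3}{24}Q\Big)\Big).
\end{align*}
By \eqref{eq:moyal}, the terms of order at most two in $\partial_tu_t-i\,b\#u_t$ cancel. Decomposing the first factor as $b=\sum\chi_j^2b$, we see that the rest has $\nm{\cdot}_{N,1}$--norm at most $C\beta h^3(1+|t|)^{n'}$ for some $n'$. Duhamel's formula gives
\[
 h\tn{e^{itb^w}-u_t^w}\le C\beta h^3(1+|t|)^{n'+1}.
\]
Let $f''=\phi$, with $f=0$ to the left of the interval. Cut $f$ off beyond the spectrum of $b^w$ and the range of $b$. Integration against the Fourier transform of $f$ shows that, up to $C\beta h^3\nm{\phi}_{C^n}$,
\[
 \int\phi\,\eta_{b,h}\,dE=-\hbar^2\iint\Big(\frac{f''(b)}8\det b''+\frac{f'''(b)}{24}Q\Big).
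\]
The cofactor matrix of $b''$ is divergence free. Therefore $f'''(b)Q+2f''(b)\det b''$ is the divergence of $f''(b)\operatorname{cof}(b'')\nabla b$ and has integral zero. The right side thus equals $-\frac{\hbar^2}{24}\iint\phi(b)\det b''$. Divide by $\beta$ and use \eqref{eq:limit}.
\end{proof}

\section{Accuracy of Water--Filling}
\label{sec:cap}

\subsection{Channels of a Given Spread}
\begin{mytheorem}
\label{thm:cap}
There is an absolute constant $C$ such that the following holds for every periodic channel of spread $\Delta\le1$. For every $S>0$, with $B$ from \eqref{eq:wf},
\begin{equation}
\begin{split}
 |I(S)-I_0(S)|\le{}& C\Delta^2B\mean{|\sigma|}\\
 &\times\min\{B\nm{\sigma}_{L_\infty},\ \log(2/\Delta)\}.
\end{split}
\label{eq:cap}
\end{equation}
For every water level $B>0$,
\begin{equation}
 |\Tr(r(B\,\cdot))-\mean{r(B\sigma)}|\le C\Delta^2\log(2/\Delta)\,B\mean{|\sigma|}.
 \label{eq:rate}
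\end{equation}
\end{mytheorem}
\begin{proof}
By \eqref{eq:shift}, the left side of \eqref{eq:rate} is at most $2B\sup|\eta|$. So \eqref{eq:rate} follows from \eqref{eq:psup} and \eqref{eq:bernstein}.

The convex functions $G_\alpha$ converge pointwise, hence locally uniformly, to $G(t)=tS+\Tr(F(\cdot/t))$. We have $G_\alpha(t)\ge tS$, and $G_\alpha(t)\ge G_\alpha(\epsilon)-\epsilon S$ for $t\le\epsilon$. So the infima converge as well, and $I(S)=\inf G$. By \eqref{eq:shift} and \eqref{eq:phit},
\[
 |G(t)-G_0(t)|\le\min\{t^{-2}\nm{\eta}_{L_1},\ t^{-1}\nm{\eta}_{L_\infty}\}.
\]
Let $\epsilon$ be the right side at $t_0=1/B$. Then $I\le G(t_0)\le I_0+\epsilon$. For $t\ge t_0/2$ we have $G(t)\ge I_0-4\epsilon$. For $t<t_0/2$ convexity gives
\[
 G(t)\ge G(t_0/2)-\big(G(t_0)-G(t_0/2)\big)_+\ge I_0-9\epsilon .
\]
Hence $|I-I_0|\le9\epsilon$. Lemma~\ref{lem:sections} and \eqref{eq:bernstein} give \eqref{eq:cap}.
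\end{proof}

In practice one fills water on the squared transfer function of $H$. This differs from $\sigma$ at first order, but the accuracy is the same.

\begin{mycorollary}
Let $H$ have the Weyl symbol $b(\Delta x,\omega)$, where $b\ne0$ is a fixed complex profile. Define $I_0$ and $B$ by \eqref{eq:wf} with $|b|^2$ in place of $\sigma$. Then $|I(S)-I_0(S)|\le C_b\Delta^2B^2$ for all $S>0$ and $\Delta\le1$.
\end{mycorollary}
\begin{proof}
Write $b=b_1+ib_2$. The profile of $H^*H$ is $a=|b|^2+\hbar\{b_1,b_2\}+\Order(h^2)$, with a remainder uniformly controlled in all the norms above. For $f=F(\cdot/t)$ we have $|f''|\le t^{-2}$ and $f'(0)=0$. Hence
\[
 \mean{f(a)}=\mean{f(|b|^2)}+\hbar\mean{f'(|b|^2)\{b_1,b_2\}}+\Order(h^2/t^2).
\]
The middle integrand equals $\{V,b_2\}$ with $V=\int_0^{b_1}f'(s^2+b_2^2)\,ds$. This function is periodic and Lipschitz, and it vanishes for large $|\omega|$. So the middle term is zero. With \eqref{eq:pint} we get $|G(t)-G_0(t)|\le C_bh^2/t^2$, and the convexity argument above applies.
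\end{proof}

\subsection{The Second--Order Term}
\begin{mytheorem}
\label{thm:second}
Fix a real profile $a\ne0$ for which $L_\sigma\ge0$ for all small $\Delta$, and fix $S>0$. With $B$ from \eqref{eq:wf},
\[
 \lim_{\Delta\to0}\frac{I(S)-I_0(S)}{\Delta^2}=-\frac1{96\pi^2}\Big\langle1_{Ba>1}\,\frac{2-Ba}{Ba^3}\,\det a''\Big\rangle .
\]
\end{mytheorem}
Here $1/B$ may be a critical value of $a$, of any degeneracy.
\begin{proof}
Put $A_h(t)=h^{-2}(G-G_0)(t)=\int\phi_t\,h^{-2}\eta\,dE$. By \eqref{eq:pint}, the functions $h^{-2}\eta$ have a common integrable majorant. This has two consequences. First, the $A_h$ are equicontinuous at each $t>0$. Second, Lemma~\ref{lem:smooth} extends to $\phi_t$ in the limit $h\to0$, because $\phi_t$ is a bounded pointwise limit of functions in $C_c^\infty((0,\infty))$. So $A_h(t)\to A(t):=-\mean{\phi_t(a)\det a''}/96\pi^2$.

The convex functions $G$ converge locally uniformly to $G_0$, which does not depend on $h$ and has the unique minimizer $t_0=1/B$. For small $h$ they therefore have minimizers $t_h\to t_0$, and
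\[
 I_0+h^2A_h(t_h)\le G(t_h)=I\le I_0+h^2A_h(t_0).
\]
Both $A_h(t_h)$ and $A_h(t_0)$ tend to $A(t_0)$.
\end{proof}

\subsection{An Extremal Channel}
Consider the correlation kernel
\begin{equation}
 k(x,y)=\big(2+\cos\pi\Delta(x+y)\big)\,\big((1-|x-y|)_+\big)^2 .
 \label{eq:example}
\end{equation}

\begin{mytheorem}
\label{thm:sharp}
For small $\Delta$, \eqref{eq:example} is the correlation kernel of a periodic channel of spread $\Delta$, and $\nm{\sigma}_{L_\infty}$ and $\mean{|\sigma|}$ do not depend on $\Delta$. For each sufficiently small $S>0$ there is $c_S>0$ such that
\[
 I(S)=I_0(S)-c_S\Delta^2+o(\Delta^2).
\]
There are also water levels $B_\Delta\to3/2$ such that, for small $\Delta$,
\[
 \Tr(r(B_\Delta\,\cdot))-\mean{r(B_\Delta\sigma)}\ge c\,\Delta^2\log(1/\Delta).
\]
\end{mytheorem}
Thus the orders in $\Delta$ of \eqref{eq:cap} and \eqref{eq:rate} cannot be improved.
\begin{proof}
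The profile is $a=(2+\cos2\pi x)\psi(\omega)$, where $\psi=4(s-\sin s)/s^3$ with $s=2\pi\omega$. The function $\psi$ is comparable to $(1+\omega^2)^{-1}$ and satisfies $|\psi'|\le C\psi$. In the Fourier representation, the Cauchy--Schwarz inequality bounds the quadratic form of $L_\sigma$ at $u$ from below by
\[
 \int\Big(2\psi(\omega)-\frac{\psi(\omega+\frac\Delta2)+\psi(\omega-\frac\Delta2)}2\Big)|\hat u(\omega)|^2d\omega .
\]
This is nonnegative for small $\Delta$, and we may take $H=L_\sigma^{1/2}$.

We have $\psi(0)=2/3$ and $\psi''(0)<0$. Also $\psi'<0$ for $\omega>0$, by the inequality $3\sin s<s(2+\cos s)$. So $a$ has two critical points per period, both nondegenerate: a maximum of value $2$ and a saddle of value $E_0=2/3$. For small $S$, the set $\{Ba>1\}$ is a small neighbourhood of the maximum, on which $\det a''>0$ and $Ba<2$. Theorem~\ref{thm:second} gives the first claim.

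Fix a smooth $\phi\ge0$ of integral one, supported in $[-1,1]$, and put $\phi^\delta(E)=\delta^{-1}\phi((E-E_0)/\delta)$. Near the saddle we have $-\det a''\ge c$, and $a-E_0=s_1s_2$ in Morse coordinates. On a square $[-\rho,\rho]^2$ the product $s_1s_2$ has the density $2\log(\rho^2/|y|)$ at the value $y$. On the rest of the level set, which is compact modulo the period, the gradient does not vanish. Hence
\[
 -\mean{\phi^\delta(a)\det a''}\ge c\log(1/\delta)-C .
\]
Apply Lemma~\ref{lem:smooth} with $\delta=h^{1/(n+1)}$, so that its error is $\Order(h^2)$. We obtain $E_h$ with $|E_h-E_0|\le\delta$ and $\eta(E_h)\ge ch^2\log(1/h)$ for small $h$. For $B_\Delta=1/E_h$, formula \eqref{eq:shift} gives
\[
 \Tr(r(B_\Delta\,\cdot))-\mean{r(B_\Delta\sigma)}=\frac{\eta(E_h)}{E_h}-\int_{E_h}^\infty\frac{\eta(E)}{E^2}\,dE .
\]
The integral is $\Order(h^2)$ by \eqref{eq:pint}.
\end{proof}

\section{Conclusion}
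For scalar periodic channels with bounded integrable symbol and spread $\Delta\le1$, the worst--case error of water--filling on the Weyl symbol has order $\Delta^2$ at fixed power and $\Delta^2\log(2/\Delta)$ at fixed water level. The absolute constants come from a compactness argument, and we have not estimated them.

\end{document}
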